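# Coverage at the Price of Ordering: Sharp Limits on Gaussian Error Bars with a Small Normalization Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

For measurements sharing a normalization uncertainty, Dorigo found that covariance approximations disturb likelihood-ratio ordering at first order in the relative uncertainty $\lambda$, and coverage only at second order. We show that removing the coverage defect makes the ordering much worse. Our results concern a central value and a symmetric error for a monotone function of the positive mean. They hold as the uncertainties tend to zero, in the worst case over true values.

Suppose that such a summary never undercovers at any confidence level. In a fixed continuously differentiable representation, its error must exceed the quadrature sum by the factor $\log_2(1+\sqrt2)=1.2716$. If its $68.27\%$ interval is also asymptotically exact, at least $17.0\%$ of confidence decisions differ from those of the exact likelihood. Both constants are sharp. A bound of $5.3\%$ holds even when the representation depends arbitrarily on the uncertainties, and it applies to every summary with an exactly normal pull. Finally, for fixed smooth representations and errors inflated by at most a relative $O(\lambda)$, a coverage defect $o(\lambda^2)$ at all levels forces an ordering discrepancy of order at least $\sqrt\lambda$. This order is attained.

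## 1 Introduction

A result quoted as a value with an error bar is a Gaussian stand-in for a likelihood. Dorigo [1] examined this substitution in the model behind Peelle's Pertinent Puzzle [2]. He introduced the ordering distance $D_{\rm ord}$, the probability that exact and approximate Feldman–Cousins constructions [3] disagree after both have been calibrated. For the reconstructions he studied, $D_{\rm ord}=O(\lambda)$, while the coverage defect at a fixed threshold is $O(\lambda^2)$. He also found "coverage-blind" parameter values, where the leading coverage difference at one threshold cancels.

This leaves open whether a better variable, central value and error could remove both defects at all thresholds and parameter values. We prove that they cannot, and we determine the cost of removing the coverage defect.

Statistically, a value with an error bar defines a Wald statistic. Its dependence on parametrization and its erratic behavior far from the estimate are classical [4,5]. Remedies include normalizing the likelihood by a change of variable [6], choosing the variable through an Edgeworth expansion [7], and adjusting the location [8]. These works analyze particular statistics, whereas our bounds allow arbitrary measurable central values and errors.

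The impossibility theorems of Gleser and Hwang [9] and Dufour [10] rest on near-failure of identification. Our model is regular, and our bounds remain nontrivial on every bounded range. The closest earlier method is Bahadur's change of measure [11], used in [12] to study the non-attainability of large-deviation bounds in curved families. We use it in Lemma 1. To our knowledge, the resulting constants and the conflict between coverage and ordering are new.

**Why all confidence levels matter.** The same published error is used for one-sigma intervals and five-sigma claims. Its usual validation, a standard normal pull distribution, is likewise a statement about all levels at once.

**Main findings and consequences.** All statements refer to the small-uncertainty limit and to the worst true value.

1. In a fixed representation, a summary that never undercovers for positive means needs a $27\%$ larger error. An explicit summary attains this factor.
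2. If the resulting overcoverage is removed, $D_{\rm ord}$ **does not tend to zero**. At $68.27\%$ confidence its smallest limit is $17.0\%$ over fixed representations, and at least $5.3\%$ over all monotone representations.
3. For fixed smooth representations and nearly uninflated errors, improving the coverage defect uniformly to $o(\lambda^2)$ forces $D_{\rm ord}\ge c\sqrt\lambda$.
4. For a general Gaussian error law on a bounded range, inflation can be avoided in some fixed representation exactly when the standard deviation is concave in the mean.

**Plan of the paper.** Section 2 defines the problem, and Sections 3–6 present the four findings. Section 7 discusses their scope. The longer proofs are in the appendices.

## 2 The measurement problem and its Gaussian summaries

Consider $N\ge2$ measurements
$$X_i=\mu(1+s\xi)+\epsilon_i,$$
with independent $\xi\sim\mathcal N(0,1)$ and $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$. Put $\tau^{-2}=\sum_i\sigma_i^{-2}$. The weighted mean $m$ has law $\mathcal N(\mu,\tau^2+s^2\mu^2)$ and is independent of the residuals, which are ancillary [1]. Their chi-square $H\sim\chi^2_{N-1}$ is continuous, so any auxiliary random variables used below can be generated from it.

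We measure $m$ and $\mu$ in units of $\tau/s$. Write $\sigma(\mu)=\sqrt{1+\mu^2}$, $\mu=\tan\theta$ and $m=\tan a$. The exact standard normal pivot is
$$Z_\mu=\frac{m-\mu}{s\,\sigma(\mu)}=\frac{\sin(a-\theta)}{s\cos a}.\tag{1}$$
The angular form is familiar from Fieller's problem [13]. In Dorigo's notation, the statistical fraction is $\alpha=\cos^2\theta$ and $\lambda=s/\sin\theta$. His small-uncertainty limit is therefore $s\to0$ at fixed $\mu$.

True values range over an open interval $I\subseteq(0,\infty)$, whose width in the angle $\theta$ is $W\le\pi/2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\gamma(t)=2\Phi(t)-1$.

A **summary** specifies, for each $s$, a continuous strictly increasing function $h$ on $I$ and measurable functions $\hat y$ and $\hat\sigma>0$ of all the data. It reports $h(\mu)=\hat y\pm\hat\sigma$, with pull
$$T_\mu=\frac{\hat y-h(\mu)}{\hat\sigma}.$$
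Every data-centered reconstruction in [1] is of this form, because its $\chi^2$ is quadratic in $h(\mu)$.

The representation is **fixed** if $h$ is independent of $s$ and is $C^1$ with $h'>0$. Box–Cox transformations are examples. With $g(\theta)=h(\tan\theta)$, ordinary error propagation then gives
$$\sigma_{\rm prop}(\mu)=s\,\sigma(\mu)h'(\mu)=s\,g'(\theta)\cos\theta .$$

A summary is **conservative** if, for all sufficiently small $s$,
$$P_\mu(|T_\mu|\le t)\ge\gamma(t)\qquad\text{for all }t>0,\ \mu\in I.$$

Fix a working threshold $z>0$ and put $\gamma=\gamma(z)$. Let $A_E$ be the likelihood-ratio acceptance region of probability $\gamma$ for the exact marginal likelihood. Let $A_A$ be a region of probability $\gamma$ ordered by $|T_\mu|$, with ties broken arbitrarily. Following [1], define
$$D_{\rm ord}(\mu)=P_\mu(A_A\triangle A_E),\qquad \mathcal D=\sup_{\mu\in I}D_{\rm ord}(\mu).$$
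Appendix A shows that, uniformly in $\mu$,
$$P_\mu\big(A_E\triangle\{|Z_\mu|\le z\}\big)=O(s).\tag{2}$$

## 3 How wide must a conservative error bar be?

Define
$$\boxed{\ \kappa=\kappa(W)=\log_2\!\big(1+\sec(W/2)\big).\ }$$
For $I=(0,\infty)$ this is $\log_2(1+\sqrt2)=1.27155\ldots$

**Theorem 1.**

(a) For every conservative summary in a fixed representation and every $k<\kappa$, there is a $\mu\in I$ with $P_\mu[\hat\sigma\ge k\,\sigma_{\rm prop}(\mu)]\to1$.

(b) There is a summary in a fixed representation, conservative for every $s>0$, with $\hat\sigma=\kappa\,\sigma_{\rm prop}(m)$ whenever $m\in I$.

Data typical of $\mu$ are a rare fluctuation under a distant value $\nu$. The pull at $\nu$ must not exaggerate their rarity. Since the pull is affine in $h$, this constrains the error bar near $\mu$.

**Lemma 1.** Consider any conservative summary, $\nu\in I$ and $0<\eta<1$. Uniformly for $\mu$ in compact subsets of $I\setminus\{\nu\}$, with $P_\mu$-probability tending to one,
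$$\hat\sigma\ \ge\ (1-\eta)\,s\,\sigma(\nu)\frac{h(\mu)-h(\nu)}{\mu-\nu}
=(1-\eta)\,s\cos\theta\,\frac{g(\theta)-g(\theta')}{\sin(\theta-\theta')},\tag{3}$$
where $\nu=\tan\theta'$.

*Proof.* Put $\Delta=|\mu-\nu|/\sigma(\nu)$ and $B=\{|T_\nu|>(1+\eta/2)\Delta/s\}$. Conservativeness gives
$$P_\nu(B)\le\exp[-(1+\eta/2)^2\Delta^2/2s^2].$$
On the event $|Z_\mu|\le s^{-1/2}$,
$$\frac{dP_\mu}{dP_\nu}\le Ce^{Z_\nu^2/2}\le\exp[\Delta^2/2s^2+O(s^{-3/2})].$$
Hence $P_\mu(B)\to0$. Conservativeness at $\mu$ also gives $P_\mu(|T_\mu|>\eta\Delta/2s)\to0$. Outside these two events,
$$|h(\mu)-h(\nu)|/\hat\sigma=|T_\nu-T_\mu|\le(1+\eta)\Delta/s,$$
which implies (3). ∎

*Proof of Theorem 1(a).* Choose a closed angular interval $[\theta_0,\theta_1]$ inside the range, with width $w$ satisfying $\kappa(w)>k$. Call its midpoint $\theta_c$. By an affine change, take $g(\theta_0)=0$ and $g(\theta_1)=1$. We may assume $g(\theta_c)\ge1/2$; otherwise exchange the endpoints and use $1-g$. Then
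$$\ln\frac{g(\theta_1)}{g(\theta_c)}\le\ln2,\qquad
\int_{\theta_c}^{\theta_1}\frac{d\theta}{\sin(\theta-\theta_0)}=\ln\frac{\tan(w/2)}{\tan(w/4)}=\kappa(w)\ln2.\tag{4}$$
So $g(\theta)/\sin(\theta-\theta_0)\ge\kappa(w)g'(\theta)$ for some $\theta\in[\theta_c,\theta_1]$. Apply (3) with $\theta'=\theta_0$ and small $\eta$. ∎

The representation giving equality throughout this argument is a power of a half-angle tangent. Appendix B shows that it proves part (b).

## 4 Ordering mismatch forced by exact coverage

The summary of Theorem 1(b) has $T_\mu=Z_\mu/\kappa+O(s)$ for bounded $Z_\mu$. Its ordering is asymptotically correct, but for $I=(0,\infty)$ its one-sigma interval covers $79.6\%$ of the time. The interval cannot be shortened everywhere, so removing this excess requires displacing it.

Define the worst overcoverage at the working threshold, and an auxiliary function, by
$$\mathcal O=\sup_{\mu\in I}\big[P_\mu(|T_\mu|\le z)-\gamma\big],\qquad
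G(k)=\Phi((2k-1)z)-\Phi(z).$$

**Theorem 2.** The following hold as $s\to0$.

(a) Every conservative summary, with arbitrary dependence of $h$ on $s$, satisfies
$$\liminf\big(\tfrac34\mathcal D+\mathcal O\big)\ge\Phi((2\kappa-1)z)-\Phi(\kappa z).$$

(b) Every conservative summary in a fixed representation satisfies
$$\liminf\Big(\frac{\gamma+G(\kappa)}{2\gamma}\,\mathcal D+\mathcal O\Big)\ge G(\kappa).$$
In particular, $\mathcal O\to0$ implies
$$\boxed{\ \liminf\mathcal D\ \ge\ D_*=\frac{2\gamma\,G(\kappa)}{\gamma+G(\kappa)}.\ }$$

(c) For $z\le2$, some conservative summary in a fixed representation has $\mathcal O\to0$ and $\mathcal D\to D_*$.

The proof is in Appendix C. For $I=(0,\infty)$ and $z=1$, we have $G(\kappa)=0.09725$ and $D_*=0.1703$. When $\mathcal O\to0$, part (a) gives $\liminf\mathcal D\ge0.0538$. In contrast with the blind-point discrepancies of [1], these bounds do not shrink as the measurement becomes more precise.

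### 4.1 Exactly normal pulls

Part (a) applies to every summary whose pull is exactly $\mathcal N(0,1)$ at all $\mu\in I$. Such summaries exist, by the randomization device of Stevens [14].

Let $h(\mu)=P_\mu(m>0)=\Phi(s^{-1}\sin\theta)$. From $H$, generate independent variables $U$, uniform on $(0,1)$, and $R\sim\chi_3$. Put
$$V=\begin{cases}(1-h)U,&m\le0,\\ 1-h+hU,&m>0,\end{cases}
\qquad T_\mu=R(2V-1).$$
Under $P_\mu$, $V$ is uniform and independent of $R$. Hence $T_\mu$ is distributed as one coordinate of a standard normal vector in three dimensions. It is also affine in $h$ with negative slope, so it is the pull of a summary.

This example discards nearly all the information in the data. Theorem 2(a) shows that no other way of obtaining perfect pulls recovers the likelihood-ratio ordering either.

## 5 What does better coverage cost at ordinary confidence levels?

Conservativeness constrains very small tail probabilities. The conflict also appears for the absolute coverage defect
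$$\varepsilon=\sup_{\mu\in I,\ t>0}\big|P_\mu(|T_\mu|\le t)-\gamma(t)\big|.$$
Call a summary in a fixed representation **tight** if, for some constant $L$,
$$\hat\sigma\le(1+Ls)\,\sigma_{\rm prop}(m)\qquad\text{when }m\in I,$$
apart from an event whose probability is uniformly $o(s^2)$. The central value is unrestricted.

**Theorem 3.** Let $I$ have compact closure in $(0,\infty)$.

(a) If a tight summary in a fixed $C^\infty$ representation has $\varepsilon=o(s^2)$, then $h$ is an affine function of $\arctan\mu$, and
$$\boxed{\ \liminf\ \mathcal D/\sqrt s>0.\ }$$

(b) There is a tight summary with $h=\arctan$, $\varepsilon=o(s^2)$ and
$$D_{\rm ord}(\mu)=2^{5/4}\phi(z)\,\alpha\sqrt s+O(s).$$

The exponent has a simple origin. The arctangent removes the leading skewness of the pull, in the spirit of [6], but leaves a fourth cumulant $4\alpha s^2$. An ancillary displacement $\pm\eta$ contributes a fourth cumulant $-2\eta^4$, so cancellation needs $\eta$ of order $\sqrt s$. Appendix D proves that no tight summary achieves a smaller order. In part (b), Dorigo's ancillary leakage is what repairs the coverage.

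## 6 Beyond quadrature: linear addition and other error laws

The first form of (3) holds, with the same proof, for $m\sim\mathcal N(\mu,s^2\sigma(\mu)^2)$ with any positive continuous $\sigma$. Say that a summary in a fixed representation has **effective error** $\tilde\sigma$ if, at each $\mu$, the ratio $\hat\sigma/(s\,h'(\mu))$ tends to $\tilde\sigma(\mu)$ in $P_\mu$-probability.

**Theorem 4.** Consider conservative summaries in fixed representations.

(a) For $\sigma=\sqrt{1+\mu^2}$ and $I=(0,\infty)$, the linear sum $\tilde\sigma=1+\mu$ is attainable. Every attainable $\tilde\sigma\le1+\mu$ equals it almost everywhere.

(b) Let $I$ be bounded, and let $\sigma$ be positive and $C^2$ on its closure. Then $\tilde\sigma=\sigma$ is attainable if and only if $\sigma$ is concave.

*Proof.* Take $\nu_0<\nu_1$ in $I$, and let $\ell$ be the affine function agreeing with $\sigma$ at both points. Normalize $h(\nu_0)=0$ and $h(\nu_1)=1$. For $\nu_0<\mu<\nu_1$, Lemma 1 gives
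$$h\le\tilde\sigma h'\,\frac{\mu-\nu_0}{\sigma(\nu_0)},\qquad
1-h\le\tilde\sigma h'\,\frac{\nu_1-\mu}{\sigma(\nu_1)}.$$
Add these inequalities, divide by $\ell\tilde\sigma$ and integrate:
$$\int_{\nu_0}^{\nu_1}\frac{d\mu}{\ell\tilde\sigma}\le\frac{\nu_1-\nu_0}{\sigma(\nu_0)\sigma(\nu_1)}=\int_{\nu_0}^{\nu_1}\frac{d\mu}{\ell^2}.\tag{5}$$

For (a), let $\nu_0\to0$ and $\nu_1\to\infty$. Fatou's lemma gives
$$\int_0^\infty\frac{d\mu}{(1+\mu)\tilde\sigma}\le1=\int_0^\infty\frac{d\mu}{(1+\mu)^2},$$
which proves the second assertion. To attain the linear sum, take $h=\mu/(1+\mu)$, $\hat y=m/(1+m)$ and $\hat\sigma=s/|1+m|$. Then $|T_\mu|=|m-\mu|/[s(1+\mu)]\le|Z_\mu|$.

For (b), a non-concave $\sigma$ lies strictly below one of its chords, and $\tilde\sigma=\sigma$ then contradicts (5). If $\sigma$ is concave, take $h'=\sigma^{-2}$, $\hat y=h(m)$ and $\hat\sigma=s/\sigma(m)$. For $m\in\bar I$,
$$\frac{d}{d\mu}\frac{\mu-m}{\sigma(\mu)}=\frac{\sigma(\mu)+(m-\mu)\sigma'(\mu)}{\sigma(\mu)^2}\ge\sigma(m)h'(\mu).$$
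Integrating from $m$ gives $|T_\mu|\le|Z_\mu|$. For $m\notin\bar I$, replace $m$ by the nearest endpoint, which only reduces $|m-\mu|$. ∎

## 7 Discussion and implications for experimental practice

**Is a perfect pull distribution reassuring?** In this model it is not. For small $s$, exactly normal pulls at all positive means imply that more than $5.3\%$ of one-sigma decisions differ from the likelihood-ratio decisions at some mean.

**Should the two uncertainties be added linearly?** If one symmetric error must be safe at every significance, the linear sum $\tau+s\mu$ (in the original units) works in a suitable variable, and no fixed representation improves it everywhere. Its worst inflation is $\sqrt2$. Theorem 1 lowers the worst case to $1.2716$ by spreading the inflation evenly.

**Which reports escape the bounds?** The full likelihood escapes them, as does a covariance evaluated at the tested value. Indeed, the pivot (1) has exact coverage and satisfies (2). General asymmetric-error descriptions [15] also lie outside our class. A counting-type variance $\sigma^2=\mu+\mu^2$ needs no inflation, by Theorem 4(b).

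**What is not settled?** The lower bounds are asymptotic, and those of Theorems 1, 2 and 4 use coverage out to significances of order $1/s$. For representations depending arbitrarily on $s$, we only locate the optimal one-sigma constant between $0.0538$ and $0.1703$. Theorem 3 determines the optimal exponent but not the optimal coefficient.

## 8 Conclusions

Dorigo showed that good coverage does not certify likelihood-ratio ordering. For Gaussian summaries of the same model, in the small-uncertainty limit, sufficiently good coverage rules that ordering out. For tight summaries in fixed smooth representations, passing uniformly below second order in coverage costs order $\sqrt\lambda$ in ordering. Requiring no undercoverage at any level, together with asymptotic exactness at one level, costs a fixed fraction of all confidence decisions in every monotone representation.

## Appendix A. The exact acceptance region

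We maximize the likelihood over real $\nu$. Up to terms free of $\nu$, minus twice its logarithm is $Z_\nu^2+2\ln\sigma(\nu)$. Since $\sigma$ is 1-Lipschitz,
$$|\sigma(m)/\sigma(\nu)-1|\le s|Z_\nu|.$$
The minimum over $\nu$ therefore lies between $2\ln\sigma(m)-s^2$ and $2\ln\sigma(m)$.

It follows that the likelihood-ratio statistic always satisfies $q_E\ge Z_\mu^2-2s|Z_\mu|$. When $s|Z_\mu|\le1/2$, it also satisfies $q_E\le Z_\mu^2+4s|Z_\mu|+s^2$. Thus $A_E$ lies between the sets $\{|Z_\mu|\le z\mp Cs\}$, which proves (2).

If the maximization is restricted to $\nu>0$, the same bounds hold whenever $m>0$. Our lower bounds use only compact subsets of $I$, so they hold under either convention.

## Appendix B. The extremal representation

To define $g$, measure angles from the lower end of the range. Put
$$g(x)=\Big[\frac{\tan(x/2)}{\tan(W/2)}\Big]^{1/\kappa}\qquad(W/2\le x\le W),$$
and $g(x)=1-g(W-x)$ on $[0,W/2]$. Then $g(W/2)=1/2$, and $g'$ is positive and Lipschitz. On the right half,
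$$\kappa g'=\frac{g}{\sin x},\qquad \frac{g''}{g'}=\frac{\kappa^{-1}-\cos x}{\sin x}.$$
Since $2^y\ge1+y$ for $y\ge1$, we have $\kappa\le\sec(W/2)$. So $g$ is convex on the right half and concave on the left.

We claim that
$$|g(x)-g(y)|\le\kappa g'(x)\,|\sin(x-y)|\qquad(0\le x,y\le W).\tag{6}$$
By symmetry take $x\ge W/2$. Equality then holds at $y=0$. There are three cases.

*Case $W/2\le y\le x$.* Put $v=W/2\le\pi/4$. The inequalities $1+\sec v\ge2\sqrt{\sec v}$ and $\ln\sec v\ge v^2/2$ give
$$\kappa\ge1+\frac{v^2}{4\ln2}\ge\frac1{1-v^2/6}\ge\frac v{\sin v}.$$
By convexity, $g(x)-g(y)\le g'(x)(x-y)\le\kappa g'(x)\sin(x-y)$.

*Case $0\le y\le W/2$.* The left side of (6) is convex in $y$ and the right side is concave. The inequality holds at both endpoints, hence between them.

*Case $x\le y\le W$.* For the same reason it suffices to check $y=W$. There (6) says that
$$g(x)\ge g_{\rm lin}(x):=\frac{\sin x}{\sin x+\sin(W-x)}.$$
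The function $\ln(g/g_{\rm lin})$ vanishes at $W/2$ and at $W$. Its derivative has the sign of $\kappa^{-1}-\cos(W/2)/\cos(x-W/2)$, which decreases in $x$. The function is therefore nonnegative, and (6) is proved.

Return to the original angles, and extend $g$ linearly beyond the range as a $C^1$ function. Define
$$K(a)=\max_\theta\frac{g(a)-g(\theta)}{\sin(a-\theta)},\qquad \hat y=g(a),\qquad\hat\sigma=sK(a)\cos a,$$
with the maximum taken over the closed angular range. It is finite and positive because $|a-\theta|<\pi$. By (6), $K=\kappa g'$ on the range. By (1), the pull is
$$T^0_\mu=Z_\mu\,\frac{g(a)-g(\theta)}{K(a)\sin(a-\theta)}.$$
Hence $|T^0_\mu|\le|Z_\mu|$, which proves Theorem 1(b).

The last quotient equals $1/\kappa$ at $a=\theta$ and is uniformly Lipschitz in $a$ nearby. Also, $da/dZ_\mu=s\sigma(\mu)/\sigma(m)^2=O(s)$ for bounded $Z_\mu$. Consequently, uniformly in $\mu\in I$ and on bounded sets of $Z_\mu$,
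$$\kappa T^0_\mu-Z_\mu\ \text{ is }O(s)\text{ and has Lipschitz constant }O(s).\tag{7}$$

## Appendix C. Proof of Theorem 2

Let $F=\{|T_\mu|\le z\}$, $P_+=P_\mu(F\setminus A_E)$ and $P_-=P_\mu(A_E\setminus F)$. Conservativeness gives $A_A\subseteq F$ up to a null set. Since $A_A$ and $A_E$ have equal probability,
$$P_-\le\mathcal D/2,\qquad P_+\le\mathcal D/2+\mathcal O.\tag{8}$$

For $\theta_*$ in a compact part of the range, use local coordinates
$$\theta_u=\theta_*+us\cos\theta_*,\qquad x=Z_{\tan\theta_*}.$$
Under $\theta_u$, the variable $x$ is independent of the residuals. Its density tends to $\phi(x-u)$ in $L^1$, uniformly for bounded $u$. By (2), the exact region is $|x-u|\le z$ up to probability $o(1)$. An event of vanishing probability at one bounded $u$ has vanishing probability uniformly for bounded $u$.

**Part (a).** Choose $[\theta_0,\theta_1]$, $\eta$ and $k$ with $1<k<(1-\eta)\kappa(w)$. For each $s$, normalize $g$ as in (4); the case $g(\theta_c)<1/2$ is the mirror image. Form the points
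$$t_0=\theta_c,\qquad t_{j+1}=t_j+2kzs\cos t_j,$$
for as long as they do not exceed $\theta_1$. For small $s$, some step satisfies
$$g(t_{j+1})-g(t_j)\le2z(1-\eta)\,s\cos t_j\,\frac{g(t_j)}{\sin(t_j-\theta_0)}.$$
Otherwise, summing the increments of $\ln g$ and using (4) would give $\ln2\ge(1-\eta)k^{-1}\kappa(w)\ln2-O(s)$, which is false.

By Lemma 1, this step has $g(t_{j+1})-g(t_j)\le2z\hat\sigma$ outside a negligible event. Take $\theta_*$ to be its midpoint, so that its endpoints have $u=\mp kz+o(1)$. If the interval $\hat y\pm z\hat\sigma$ contains $g(\theta_*)$, it must contain $g(t_j)$ or $g(t_{j+1})$.

For $|x|<(k-1)z$, however, the exact construction accepts the midpoint and rejects both endpoints, up to a negligible event. Each such outcome therefore contributes to one of $P_-(\theta_*)$, $P_+(t_j)$ and $P_+(t_{j+1})$. All three limiting densities are at least $\phi(kz+|x|)$. By (8),
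$$\tfrac32\mathcal D+2\mathcal O\ge2\big[\Phi((2k-1)z)-\Phi(kz)\big]-o(1).$$
Let $k\uparrow\kappa$.

**Part (b).** Fix $1<k<k'<\kappa$, and take $\theta_*$ from Theorem 1(a) applied with $k'$. Fix a large $M$. Outside a negligible event, the pull is a monotone function of $u\in[-M,M]$ with slope at most $1/k$ in absolute value. Hence
$$J=\{u\in[-M,M]:|T|\le z\}$$
is empty, or is an interval that has length at least $2kz$ or reaches $\pm M$.

For $|x|\le M-(2k-1)z$, put $J_E=[x-z,x+z]$. We claim that
$$\frac1{G(k)}\int_{J\setminus J_E}\phi(u-x)\,du+\frac1\gamma\int_{J_E\setminus J}\phi(u-x)\,du\ge1.\tag{9}$$
If $J$ misses $J_E$, the second term equals one. Otherwise $J$ protrudes from $J_E$ by lengths whose sum is at least $2(k-1)z$. The function $v\mapsto\Phi(z+v)-\Phi(z)$ is increasing and concave for $v\ge0$ and vanishes at zero, so it is subadditive. The first term is then at least one.

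Integrate (9) over these $x$ and over the residuals. Fubini's theorem gives
$$\int_{-M}^M\Big[\frac{P_+(\theta_u)}{G(k)}+\frac{P_-(\theta_u)}\gamma\Big]du\ge2M-2(2k-1)z-o(1).$$
Insert (8), and let $s\to0$, then $M\to\infty$, then $k\uparrow\kappa$.

**Part (c).** Fix $\kappa<k<1.28$, $b=(k-1)z$ and $0<p<G(k)/(\gamma+G(k))$. For a standard normal $Z$, define
$$\psi(t)=(1-p)\,\frac{P(|Z-b|\le kt)}{\gamma(t)}.$$
Then $\psi(z)=(1-p)(\gamma+G(k))/\gamma>1$.

The ratio of the derivatives of numerator and denominator is proportional to $\cosh(bkt)\,e^{-(k^2-1)t^2/2}$. It is nonincreasing, because $z\le2$ and $k<1.28$ imply $b^2k^2\le k^2-1$. Numerator and denominator both vanish at zero, so $\psi$ is nonincreasing too. Choose $\eta>0$ with $\psi(z+\eta)>1$.

With $g$ and $T^0$ from Appendix B, use $H$ to select
$$T_\mu=\begin{cases}(\kappa T^0_\mu-b)/k&\text{with probability }1-p,\\ z+\eta\,(1-g(\theta))&\text{with probability }p.\end{cases}$$
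Both branches are affine in $g$ with negative slope, so this defines a summary. We check that it is conservative for small $s$.

For $t\le z+\eta$, (7) shows that the first branch alone contributes coverage at least $(1-O(s))\psi(t)\gamma(t)\ge\gamma(t)$.

For $t\ge z+\eta$, the second branch always covers. In the first branch, $|Z_\mu|\le t$ implies $|T_\mu|\le t$:

- If $|Z_\mu|\le b/(k-\kappa)$, then (7) gives $|T_\mu|\le(t+b)/k+O(s)\le t-(k-1)\eta/k+O(s)$.
- Otherwise, $|T_\mu|\le(\kappa|Z_\mu|+b)/k\le|Z_\mu|$.

At threshold $z$ the second branch always rejects, and the first accepts $-z\le Z_\mu\le(2k-1)z$ up to $O(s)$. Thus $P_-\to p\gamma$ uniformly, and $\mathcal O\to\gamma(\psi(z)-1)$. Moreover $D_{\rm ord}\le2(P_-+\mathcal O)$.

Finally, let $k\downarrow\kappa$ and $p\to G(\kappa)/(\gamma+G(\kappa))$ sufficiently slowly as $s\to0$. Then $\mathcal O\to0$ and $\limsup\mathcal D\le D_*$, with the representation unchanged. Part (b) gives equality. ∎

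## Appendix D. Proof of Theorem 3

Below, $c$ and $C$ are positive constants, $\zeta$ is standard normal, and $He_i$ are the probabilists' Hermite polynomials.

**Averaging over true values.** Fix $\theta_*$ in the range. Draw $g(\theta)$ from a normal law with mean $g(\theta_*)$ and variance $\sqrt s$, conditioned on a fixed compact neighborhood. Then draw the data. Conditioning on the data will freeze $\hat y$ and $\hat\sigma$, so neither needs to be smooth.

Outside an event of probability $o(s^2)$, we have $|a-\theta_*|\le s^{1/5}$ and the tightness bound holds. Put
$$Y=\frac{g(a)-g(\theta)}{s\,g'(a)\cos a}.$$
Its conditional log density is
$$-\tfrac12Z_\mu^2+\ln\cos\theta-\frac{(g(\theta)-g(\theta_*))^2}{2\sqrt s}+\text{const}.$$
Since $|Z_\mu|\ge c|Y|$, the region $|Y|>\ln(1/s)$ has conditional probability $o(s^2)$. Elsewhere, expanding (1) turns the log density into
$$\text{const}+l_1Y-\tfrac12(1+l_2)Y^2+l_3Y^3+l_4Y^4+O\big(s^3(1+|Y|^5)\big),$$
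where
$$l_1=O(s^{7/10}),\quad l_2=O(s^{3/2}),\quad l_3=-\frac{s\,g''(a)\cos a}{2g'(a)},\quad l_4=O(s^2).$$
If $g$ is affine, then $l_3=0$ and $l_4=s^2\cos^2a/6$.

Let $Y^*=(1+o(s))Y+O(s^{7/10})$ be $Y$ standardized by its conditional mean and variance. Expanding the exponential shows that, up to $o(s^2)$ in $L^1$, its density is
$$\phi\,\big[1+e_3He_3+e_4He_4+\tfrac12e_3^2He_6\big],\qquad e_3=l_3,\quad e_4=l_4+\tfrac92l_3^2.\tag{10}$$
We can write $T=b+rY^*$, where $b$ and $r>0$ depend only on the data. Tightness gives $d:=r^2-1\ge-Cs$.

**Test functions.** For $j=1,2,3$, there is an even function $f_j$ with
$$Ef_j(b+\zeta)=(1-e^{-b^2/8})^j.$$
Indeed, every Gaussian in the binomial expansion has variance greater than one and can be deconvolved. So $f_j$ is a constant plus finitely many Gaussians, and has bounded variation. Since $Ef_j(\zeta)=0$, the hypothesis on $\varepsilon$ gives $Ef_j(T)=o(s^2)$.

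Let $F_j(b,d)=Ef_j(b+r\zeta)$, with superscripts denoting derivatives in $b$. By (10) and Gaussian integration by parts,
$$E\Big[F_j+e_3r^3F_j^{(3)}+e_4r^4F_j^{(4)}+\tfrac12e_3^2r^6F_j^{(6)}\Big]=o(s^2).\tag{11}$$
Each $r^iF_j^{(i)}=E[f_j(b+r\zeta)He_i(\zeta)]$ is bounded.

Put $\rho=\min(1,\sqrt{b^2+|d|})$. The heat equation $\partial_dF_j=\frac12F_j^{(2)}$ and Taylor's theorem at the origin give
$$|r^iF_j^{(i)}|\le C\rho^{2j-i}\quad(i\le2j),\qquad r^{2j}F_j^{(2j)}=\frac{(2j)!}{8^j}+O(\rho^2).\tag{12}$$
We also have
$$F_j\ge c\rho^{2j}-Cs^j.\tag{13}$$
For $d\ge0$, this follows from $F_j(b,d)=EF_j(b+\sqrt d\,\zeta,0)\ge c\rho^{2j}$. For $-Cs\le d<0$, it follows from $F_j(b,d)\ge F_j(b,0)-C|d|\rho^{2j-2}$ and Young's inequality.

**Part (a).** Taking $j=1$ in (11) and (13) gives $E\rho^2=O(s)$.

For $j=3$, the integrand of (11) is at least
$$(c\rho^6-Cs\rho^3)-Cs^2\rho^2-Cs^3+c\,e_3^2.$$
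The bracket is at least $-C\min(s^2,s\rho^3)\ge-Cs^{4/3}\rho^2$, whose expectation is $o(s^2)$. Hence $Ee_3^2=o(s^2)$, which forces $g''(\theta_*)=0$. As $\theta_*$ was arbitrary, $g$ is affine.

Now $e_3=0$ and $e_4\ge cs^2$. Taking $j=2$ in (11) and (12) gives
$$EF_2\le-cs^2.\tag{14}$$
On the other hand, $F_2\ge-Cs\min(s,b^2)$. This is clear when $d\ge0$, and follows from (13) when $b^2\ge s$. In the remaining case, for some $d'\in(d,0)$,
$$F_2(b,d)=F_2(b,0)+\tfrac d2F_2^{(2)}(b,0)+\tfrac{d^2}8F_2^{(4)}(b,d')\ge-Csb^2,$$
because the last term is nonnegative by (12). With (14), this gives $E\min(s,b^2)\ge cs$, and therefore
$$E\min(\sqrt s,|b|)\ge c\sqrt s.$$

For every $r>0$, the intervals $\{y:|b+ry|\le z\}$ and $[-z,z]$ differ by Gaussian mass at least $c\min(1,|b|)$. Indeed, if that mass $\delta$ is small, then $(\pm z-b)/r=\pm z+O(\delta)$, so $b=O(\delta)$.

Finally, $A_A$ differs from $\{|T|\le z\}$ by probability at most $\varepsilon$. By (2), $A_E$ differs from $\{|Y^*|\le z\}$ by average probability $O(s^{7/10})$. Using (10), the average of $D_{\rm ord}$ is at least $c\sqrt s$.

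**Part (b).** Let $Y=(a-\theta)/(s\cos a)$, $\eta^2=\sqrt2\,s$ and $r^2=1-\eta^2-s^2$. Use $H$ to generate a fair sign $S$ and, independently, to select
$$T=\begin{cases}rY+\eta S&\text{with probability }\cos^2a,\\ Y&\text{otherwise.}\end{cases}$$
This is a tight summary, because $1/r=1+O(s)$.

Write $Z=Z_\mu$. By (1), on $|Z|\le\ln(1/s)$ we may replace $Y$ by $\tilde Y=Z+\alpha s^2Z^3/6$. This changes all coverages by a uniform $o(s^2)$.

Expand $\cos^2a=\alpha+sp_1Z+O(s^2Z^2)$, where $p_1$ depends only on $\mu$. The difference between the acceptance indicators of the two branches is even under $(Z,S)\mapsto(-Z,-S)$, so the linear term contributes nothing. That difference is nonzero with probability $O(\sqrt s)$, so the quadratic term contributes $o(s^2)$. We may therefore replace $\cos^2a$ by $\alpha$.

In either branch, the cubic term of $\tilde Y$ changes the coverage at threshold $t$ by $-\frac13\alpha s^2t^3\phi(t)+o(s^2)$, uniformly in $t$. The characteristic function of $rZ+\eta S$ is
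$$e^{-r^2u^2/2}\cos\eta u=e^{-u^2/2}\big[1+s^2(u^2/2-u^4/6)\big]+O\big(s^3u^2e^{-u^2/4}\big).$$
Fourier inversion gives
$$P(|rZ+\eta S|\le t)=\gamma(t)+\tfrac13s^2t^3\phi(t)+O(s^3).$$
This branch has weight $\alpha$, so the two corrections cancel and $\varepsilon=o(s^2)$.

In the same branch, both acceptance boundaries move by $\eta+O(s)$. Hence $D_{\rm ord}=2\phi(z)\alpha\eta+O(s)$, which is the stated formula. ∎
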